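# The Horizon Exponent of Sensing-Constrained LQG Control at a Fixed Covariance Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sensing-constrained Linear-Quadratic-Gaussian (LQG) control, one activates $k$ sensors from a finite list, over a horizon of $T$ steps, so as to reduce the LQG cost. Tzoumas, Carlone, Pappas, and Jadbabaie proposed a greedy algorithm for this problem. Their analysis uses the ratio of the smallest eigenvalue of the filter covariance with all sensors to the largest eigenvalue with none. In this paper, we determine how much this ratio can guarantee. Suppose it is at least a fixed $c\in(0,1)$, and let $\alpha=\frac2\pi\arccos\sqrt c$. We prove that the greedy algorithm attains a fraction $T^{-\alpha-o(1)}$ of the optimal cost reduction. If the eigenvalues of the matrices that weigh the estimation errors lie within a factor $T^\nu$ of each other, the exponent becomes $\min\{\alpha,(1+\nu)\alpha/(1+\alpha)\}$. In particular, it is $\alpha/(1+\alpha)$ for the total mean-square error of the Kalman filter. We then show that these exponents are exact. The greedy algorithm does no better on time-invariant systems with three scalar sensors. Unless P = NP, no polynomial-time algorithm has a smaller exponent, even if it may exceed the sensor budget by any constant factor.

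## I. Introduction

A controller with a limited sensing budget has to decide which sensors to use. For LQG control, Tzoumas, Carlone, Pappas, and Jadbabaie [1] reduced this decision to minimizing a weighted sum of Kalman filter covariances, and proposed to select the sensors greedily. They measure a selection by the fraction of the optimal cost reduction that it attains. Their bound on this fraction has no explicit dependence on the horizon. It suggests that selection is easy when the summed error weights are well conditioned, and when all sensors together shrink the filter covariance only moderately.

However, a sensor that reveals little about the current state can still carry a disturbance that is correlated over long intervals. A second sensor may cancel that disturbance, and the value of the cancellation grows with the horizon. In this paper we ask how fast it can grow, and whether an efficient algorithm can find it.

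**Related work.** A first line of work concerns the *hardness of sensor selection*. Ye et al. [3] use exact covers to exclude constant-factor approximation of the steady-state Kalman error, and the journal version [2] of [1] transfers this to LQG control; see also the survey [9]. These results concern the ratio of costs. In our setting every sensor set is within a factor $1/c$ of the optimal cost, so they say nothing about it.

A second line concerns *approximate supermodularity*. Das and Kempe [4] analyze greedy selection through the submodularity ratio, and Harshaw et al. [5] bound that ratio by the signal-to-noise ratio of one measurement. Recent sharp results for static models include [7], [8]. If the entire record of a sensor is treated as one measurement, the argument of [4], [5] guarantees a fraction of order $1/T$ in our setting. This is the best earlier guarantee known to us that depends only on $c$ and $T$. Chamon et al. [6] bound the supermodularity ratio of the mean-square error by a ratio of covariance eigenvalues, for a fixed prior. In our problem, the prior at each step depends on the selected set.

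A third line concerns the *angle between past and future* of a stationary process, studied by Helson and Szegő [10] and by Jewell and Bloomfield [11]. Our examples use their link between this angle and the phase of a spectral factor, together with the classical power-law spectra. Without stationarity, the halving argument of Gurariy and Gurariy [12] would give the exponent $\log_2(1+\sqrt{1-c})$, which is about $0.77$ at $c=1/2$, where $\alpha=1/2$.

**Contributions.** For a fixed lower bound $c$ on the covariance ratio, we find the optimal exponent of $T$ in the attainable fraction of the cost reduction.

- We prove a guarantee for the greedy algorithm that holds for time-varying systems and vector sensors. Its constants do not depend on the dimensions, the number of sensors, or the budget (Theorem 1).
- We match its exponent by examples with three sensors (Theorem 2), and by NP-hardness (Theorem 3).
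- We show that a bound on the condition number of the *sum* of the error weights does not improve the exponent. We also give a two-state counterexample to [1, Theorem 3] (Section IV-B).

The main technical step is a dimension-free bound on the number of large eigenvalues of a nonstationary covariance matrix (Lemma 6). The proofs are in the appendices.

**Notation.** We write $\|v\|_M^2=v^\top Mv$, and $e_j$ for the $j$-th coordinate vector. The norm of a matrix is its spectral norm, and the norm of a centered scalar random variable is its standard deviation. For jointly Gaussian vectors, $\operatorname{corr}(x,y)$ is the largest correlation between a linear function of $x$ and one of $y$. The symbol $\lesssim$ hides a factor that depends only on the parameters declared fixed.

## II. Sensing-Constrained LQG Control

In this section we recall the problem of [1], and define the two parameters of our results.

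*a) System:* The state follows
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=1,\dots,T,$$
where $x_1$ is Gaussian and $w_t\sim\mathcal N(0,W_t)$.

*b) Sensors:* Each sensor $i$ in a finite set $\mathcal V$ produces
$$y_{i,t}=C_{i,t}x_t+v_{i,t},\qquad v_{i,t}\sim\mathcal N(0,V_{i,t}),\quad V_{i,t}\succ0.$$
The initial state and all noises are mutually independent. We write $y_{1:t}(\mathcal S)$ for the measurements of the sensors in $\mathcal S$ up to time $t$, and $\Sigma_{t|t}(\mathcal S)$ for the corresponding Kalman filter error covariance.

*c) Control policies:* Given $Q_t\succeq0$ and $R_t\succ0$, let $g(\mathcal S)$ be the minimum of
$$\sum_{t=1}^T\mathbb E\big[\|x_{t+1}\|_{Q_t}^2+\|u_t\|_{R_t}^2\big]$$
over the policies in which $u_t$ is a function of $y_{1:t}(\mathcal S)$.

**Problem 1 (Sensing-constrained LQG control [1]).** *Given $k\le|\mathcal V|$, minimize $g(\mathcal S)$ subject to $|\mathcal S|\le k$.*

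By the separation principle [1, Theorem 1 and Lemma 9], the *cost reduction* of $\mathcal S$ is
$$f(\mathcal S)\triangleq g(\emptyset)-g(\mathcal S)=\sum_{t=1}^T\operatorname{tr}\big(\Theta_t[\Sigma_{t|t}(\emptyset)-\Sigma_{t|t}(\mathcal S)]\big).\tag{1}$$
The error weights $\Theta_t$ are computed backward from $P_{T+1}=0$:
$$\begin{aligned}
S_t&=Q_t+P_{t+1},\\
\Theta_t&=A_t^\top S_tB_t(B_t^\top S_tB_t+R_t)^{-1}B_t^\top S_tA_t,\\
P_t&=A_t^\top S_tA_t-\Theta_t.
\end{aligned}\tag{2}$$

Let $f^\star=\max_{|\mathcal S|\le k}f(\mathcal S)$. The *greedy algorithm* [1, Algorithm 2] starts from the empty set and, $k$ times, adds a sensor that increases $f$ the most. We call its output $\widehat{\mathcal S}$. The suboptimality gap studied in [1, Theorem 2] equals $1-f(\widehat{\mathcal S})/f^\star$.

**Definition 1 (Covariance ratio and weight condition number).** *Let*
$$\lambda_\Sigma^-=\min_t\lambda_{\min}[\Sigma_{t|t}(\mathcal V)],\qquad \lambda_\Sigma^+=\max_t\lambda_{\max}[\Sigma_{t|t}(\emptyset)],$$
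$$\lambda_\Theta^-=\min_t\lambda_{\min}(\Theta_t),\qquad\lambda_\Theta^+=\max_t\lambda_{\max}(\Theta_t).$$
*The covariance ratio is $\chi=\lambda_\Sigma^-/\lambda_\Sigma^+$. The weight condition number is $\kappa=\lambda_\Theta^+/\lambda_\Theta^-$, with $\kappa=\infty$ if $\lambda_\Theta^-=0$.*

Throughout, $c\in(0,1)$ is fixed, and
$$\alpha\triangleq\frac2\pi\arccos\sqrt c,\qquad\text{so that}\qquad\sin\frac{\pi\alpha}2=\sqrt{1-c}.$$

## III. Performance Guarantees for Greedy Sensing Design

We first quantify what the greedy algorithm attains when $\chi\ge c$.

**Theorem 1 (Performance of the greedy algorithm).** *Fix $\beta\in(\alpha,1)$. There is a constant $b>0$, depending only on $c$ and $\beta$, such that every instance of Problem 1 with $\chi\ge c$ satisfies*
$$f(\widehat{\mathcal S})\ \ge\ b\,\max\Big\{T^{-\beta},\ (\kappa T)^{-\beta/(1+\beta)}\Big\}\,f^\star.\tag{3}$$

Letting $\beta$ decrease to $\alpha$, the guaranteed fraction is $T^{-\alpha-o(1)}$ for arbitrary weights. If $\kappa\le T^\nu$ for a fixed $\nu\ge0$, it is $T^{-E_\nu-o(1)}$, where
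$$E_\nu\triangleq\min\Big\{\alpha,\ \frac{(1+\nu)\alpha}{1+\alpha}\Big\}.$$
The case $\nu=0$ includes $\Theta_t=I$, for which (1) is the reduction in the total mean-square error of the Kalman filter. Some values follow.

| Covariance ratio $c$ | Exponent for arbitrary weights | Exponent for $\Theta_t=I$ |
|---|---|---|
| $3/4$ | $1/3$ | $1/4$ |
| $1/2$ | $1/2$ | $1/3$ |
| $1/4$ | $2/3$ | $2/5$ |

**Remark 1 (Origin of the two exponents).** The condition $\chi\ge c$ keeps the correlation between the past and the future of a sensor's record at most $\sqrt{1-c}$. This bounds the largest eigenvalue of the record's covariance by $T^{\alpha+o(1)}$, which gives the first term in (3). It also forces large eigenvalues to be rare, relative to the signal power the sensor receives. When $\kappa$ is finite, that power is itself rewarded by the cost, which gives the second term.

**Remark 2 (A weaker hypothesis).** The first term in (3) only needs $\Sigma_{t|t}(\{i\})\succeq c\,\Sigma_{t|t}(\emptyset)\succ0$ for every single sensor $i$ and every $t$; see the end of Appendix B.

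## IV. Limits of Sensing Design

We now show that the exponents of Theorem 1 cannot be improved (Section IV-A). We then compare them with the bound in [1] (Section IV-B).

### A. Matching Examples and Hardness

The lower bounds hold already for restricted instances.

**Definition 2 (Instance families).** *In each family below, the sensors are scalar and $\chi\ge c$.*

- *For $\nu\ge0$, the family $\mathcal F_\nu$ has time-invariant system and sensors, a constant weight $\Theta_t=\Theta$, and $\kappa\le T^\nu$, with $\Theta=I$ if $\nu=0$. Its exponent is $E=E_\nu$.*
- *The family $\mathcal F_{\rm one}$ has time-invariant system and sensors, and a single input. Its exponent is $E=\alpha$.*
- *The family $\mathcal F_{\rm sum}$ may be time-varying, has a single input, and satisfies $\sum_t\Theta_t=I$. Its exponent is $E=\alpha$.*

On each family, Theorem 1 guarantees the fraction $T^{-E-o(1)}$.

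**Theorem 2 (Tightness with three sensors).** *Fix a family from Definition 2, with exponent $E$, and fix $\varepsilon>0$. For every sufficiently large $T$, the family contains an instance with three sensors and $k=2$ on which, however ties are broken,*
$$f(\widehat{\mathcal S})<T^{-E+\varepsilon}f^\star.$$

In these instances, all three sensors see the same slow signal through a long-memory disturbance. Two of them see the same disturbance with opposite signs, so their sum is free of it. The third is slightly less noisy, and the greedy algorithm selects it first.

For $\mathcal F_{\rm one}$, the instance has $O(\log T)$ states, and $f^\star$ is a constant fraction of the whole cost $g(\emptyset)$. For $\mathcal F_\nu$, it has $O(T)$ states.

Three sensors can be handled by enumeration. With more sensors, finding a cancellation is intractable.

**Theorem 3 (Optimality among polynomial-time algorithms).** *Fix a family from Definition 2, with exponent $E$. Fix $\varepsilon,b>0$ and an integer $\rho\ge1$. Unless P = NP, no algorithm running in time polynomial in $T$ and the input length returns, for every rational instance in the family, a set $\mathcal S$ with*
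$$|\mathcal S|\le\rho k\qquad\text{and}\qquad f(\mathcal S)\ge b\,T^{-E+\varepsilon}f^\star.$$

The horizon is part of the input in Theorem 3. In the reduction it grows polynomially with the size of the covering instance that is encoded.

### B. Comparison with the Supermodularity Bound

Theorem 3 of [1] asserts that the supermodularity ratio $\gamma_g$ of $g$ is positive whenever $\sum_t\Theta_t\succ0$. Under two normalizations, it further bounds $\gamma_g$ below by a product of three factors. The first is the inverse condition number of $\sum_t\Theta_t$. The second is $\chi^2$. The third is at least $c/(1+c)$ when $\chi\ge c$, by (7) below.

*a) Conditioning of the weights:* On $\mathcal F_{\rm sum}$ all three factors are bounded below by constants. Yet the exponent there is $\alpha$, the same as for arbitrary weights. The exponent responds to $\kappa$ instead, and the bound $\kappa\le T^\nu$ improves it exactly when $\nu<\alpha$.

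*b) Weak sensors:* As [1] suggests, weak sensors make selection easier, since $\alpha\to0$ as $c\to1$. But no fixed $c<1$ gives a guarantee independent of the horizon, even for $\Theta_t=I$.

*c) The normalizations:* These are $\|V_{i,t}^{-1/2}C_{i,t}\|_F=1$ and $\operatorname{tr}\Sigma_{t|t}(\emptyset)\le\lambda_{\max}^2[\Sigma_{t|t}(\emptyset)]$. We do not impose them, because they force $\chi^2\le1/|\mathcal V|$. Indeed, with $n$ states, the first gives $\operatorname{tr}\Sigma_{t|t}(\mathcal V)^{-1}\ge|\mathcal V|$, and so $\lambda_\Sigma^-\le n/|\mathcal V|$. The second gives $(\lambda_\Sigma^+)^2\ge n\lambda_\Sigma^-$. Moreover, the assertion fails even when they hold.

**Remark 3 (A counterexample to [1, Theorem 3]).** Take $T=2$ and two states, and let $A_1=A_2$ swap the coordinates. Let $x_1$ have covariance $2I$, and set $W_t=I$, $R_t=V_{i,t}=1$, and
$$B_1=e_2,\quad Q_1=e_2e_2^\top,\qquad B_2=e_1,\quad Q_2=e_1e_1^\top.$$
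Recursion (2) gives $\Theta_1=\frac9{10}e_1e_1^\top$ and $\Theta_2=\frac12e_2e_2^\top$, so $\Theta_1+\Theta_2\succ0$. Take
$$C_{1,1}=C_{1,2}=(1,1)/\sqrt2,\qquad C_{2,1}=e_2^\top,\qquad C_{2,2}=e_1^\top.$$
Both normalizations hold. The measurements of sensor 2 are independent of the weighted coordinate at both times, so $g(\emptyset)-g(\{2\})=0$. Added to sensor 1, however, it lowers the weighted coordinate's variance at time 1 from $4/3$ to $8/7$, so $g(\{1\})-g(\{1,2\})>0$. By [1, Definition 4], $\gamma_g$ is at most the quotient of these two differences. Hence $\gamma_g=0$.

## V. Concluding Remarks

For a fixed lower bound on the covariance ratio, we determined the power of the horizon lost in the cost reduction of sensing-constrained LQG control, together with its dependence on the conditioning of the error weights. The greedy algorithm of [1] attains this exponent, and no polynomial-time algorithm improves it unless P = NP. Our upper and lower bounds agree up to factors $T^{o(1)}$, which we have not determined.

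## Appendix A: Preliminary Facts

Error covariances do not depend on inputs or means. When computing them, we set $u_t=0$ and center all variables. We also rescale each measurement to have noise covariance $I$, and write $\bar C_{i,t}=V_{i,t}^{-1/2}C_{i,t}$. Let
$$\Delta(\mathcal O\mid\mathcal A)=f(\mathcal A\cup\mathcal O)-f(\mathcal A),$$
and let $\Delta_t(\mathcal O\mid\mathcal A)\ge0$ be the contribution of time $t$ in (1) to this difference.

**Lemma 1 (Standard facts on Gaussian conditioning).** *Let $x,y,z$ be jointly Gaussian.*

1. *If $X=\operatorname{Cov}(x,y)$ and $Y=\operatorname{Cov}(y)\succ0$, then $\operatorname{Cov}(x)-\operatorname{Cov}(x\mid y)=XY^{-1}X^\top$. For scalar $x$, this is the maximum of $\operatorname{Cov}(x,G)^2/\|G\|^2$ over nonzero linear functions $G$ of $y$.*
2. *$\operatorname{corr}(x,y)\le\sigma$ if and only if $\operatorname{Cov}(x\mid y)\succeq(1-\sigma^2)\operatorname{Cov}(x)$.*
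3. *If $y$ and $z$ are independent given $x$, then $\operatorname{corr}(y,z)\le\operatorname{corr}(y,x)$.*

**Lemma 2 (Arveson's distance formula [13]).** *Let $O$ be a block matrix with square diagonal blocks. Suppose that, for every $t$, the submatrix with block rows $\le t$ and block columns $>t$ has norm at most $\sigma$. Then some block lower triangular $X$ satisfies $\|O-X\|\le\sigma$.*

**Lemma 3 (Greedy bound [4]).** *Suppose that $\Gamma\ge1$, and that $\Delta(\mathcal O\mid\mathcal A)\le\Gamma\sum_{i\in\mathcal O}\Delta(i\mid\mathcal A)$ for all disjoint $\mathcal A,\mathcal O$. Then*
$$f(\widehat{\mathcal S})\ge(1-e^{-1/\Gamma})f^\star\ge f^\star/(2\Gamma).$$

**Lemma 4 (Gap version of exact cover [15], from [16]).** *Fix $\rho\ge1$. Given sets $U_1,\dots,U_N\subseteq\{1,\dots,m\}$ and an integer $k\le N$, it is NP-hard to distinguish the case where some $k$ of the sets partition $\{1,\dots,m\}$ from the case where every cover uses more than $\rho k$ sets.*

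## Appendix B: Proof of Theorem 1

Let $Y\succ0$ be a real block matrix with square diagonal blocks. We call $Y$ *$(\sigma,b)$-regular* if its diagonal blocks have norm at most $b$, and
$$|u^\top Yv|\le\sigma\|u\|_Y\|v\|_Y$$
whenever, for some $t$, $u$ is supported on the blocks $\le t$ and $v$ on the blocks $>t$.

The first lemma adapts to matrices the classical argument that an analytic function with values in a sector has a power with positive real part [14].

**Lemma 5 (Trace of a power).** *Let $p\ge1$ and $0<\sigma<\sin\frac{\pi}{2p}$, and put $R=\sigma^{-1}\sin\frac\pi{2p}$. Every $(\sigma,b)$-regular matrix $Y$ of size $n$ satisfies*
$$\operatorname{tr}Y^p\le\frac{R+1}{R-1}\,(2b)^p\,n.$$

*Proof.* Factor $Y=U^\top U=L^\top L$, with $U$ upper triangular and $L$ lower triangular, and let $O=U^{-\top}YL^{-1}$. The matrix $U^{-1}$ preserves support on the blocks $\le t$, and $L^{-1}$ preserves support on the blocks $>t$. By regularity, $O$ therefore satisfies the hypothesis of Lemma 2.

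Take $X$ from that lemma, and let $H=U^\top XL$. Then $H$ is block lower triangular, and every complex vector $u$ satisfies
$$|u^*(H-Y)u|=|(Uu)^*(X-O)(Lu)|\le\sigma\,u^*Yu.\tag{4}$$
The eigenvalues of $H$ are those of its diagonal blocks. Applying (4) to vectors supported on one block shows that they have modulus at most $(1+\sigma)b\le2b$.

For complex $\zeta$ with $|\zeta|<R$, let $H_\zeta=Y+\zeta(H-Y)$. If $u$ is a unit eigenvector of $H_\zeta$, then by (4) its eigenvalue equals $(u^*Yu)(1+z)$ for some $|z|<\sin\frac\pi{2p}$. The spectrum of $H_\zeta$ thus lies in the open sector $|\arg\lambda|<\frac\pi{2p}$.

Define $\psi(\zeta)=\operatorname{tr}H_\zeta^p$ by the holomorphic functional calculus, using the principal power. This function is holomorphic for $|\zeta|<R$. It is the sum of the $p$-th powers of the eigenvalues of $H_\zeta$, so its real part is positive. Since $R>1$, Harnack's inequality gives
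$$\operatorname{tr}Y^p=\psi(0)\le\frac{R+1}{R-1}\operatorname{Re}\psi(1)\le\frac{R+1}{R-1}(2b)^pn.\qquad\blacksquare$$

We next remove the dependence on the dimension. Part (b) uses a deterministic compression, in the spirit of online row sampling [17].

**Lemma 6 (Size and number of large eigenvalues).** *Fix $p,\sigma,b$ as in Lemma 5. Let $Y\succeq I$ be $(\sigma,b)$-regular, with at most $T$ blocks.*

*(a) $\|Y\|\lesssim T^{1/p}$.*

*(b) For $\Lambda\ge2$, the number of eigenvalues of $Y$ above $\Lambda$ is $\lesssim\Lambda^{-p}\operatorname{tr}(Y-I)$.*

*Proof of part (a).* Split a top eigenvector of $Y$ into its nonzero pieces, each supported on one block. Normalize the pieces, and take them in order as the columns of a matrix $Z$. Then $Z^\top YZ$ is $(\sigma,b)$-regular with scalar blocks, has size at most $T$, and has norm $\|Y\|$. Apply Lemma 5.

*Proof of part (b).* We may assume there are exactly $T$ blocks. Write $Y=I+DD^\top$, let $D_t$ be the $t$-th block row of $D$, and put
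$$M_t=\sum_{s\le t}D_s^\top D_s,\qquad N_t=M_T-M_t,\qquad\varphi(M)=I-(I+M)^{-1}.$$
The square of the smallest admissible $\sigma$ at the cut $t$ is
$$\big\|(I+D_{\le t}D_{\le t}^\top)^{-1/2}D_{\le t}D_{>t}^\top(I+D_{>t}D_{>t}^\top)^{-1/2}\big\|^2=\lambda_{\max}[\varphi(M_t)\varphi(N_t)].\tag{5}$$
Here we used the identity $K^\top(I+KK^\top)^{-1}K=\varphi(K^\top K)$. The right side of (5) is nondecreasing in each of $M_t$ and $N_t$, in the semidefinite order.

Fix $\eta\in(0,1)$ such that $\sigma'=\sqrt{\sigma^2+\eta}<\sin\frac\pi{2p}$. Starting from $\Omega_0=0$, split
$$\Omega_{t-1}+D_t^\top D_t=\Omega_t+D_t'^\top D_t'$$
according to the spectral decomposition of the left side. The matrix $\Omega_t$ keeps the eigenvalues at most $\eta$, and $D_t'$ has one row for each eigenvalue above $\eta$.

Stack the matrices $D_t'$ into $D'$, and define $Y',M_t',N_t'$ from $D'$ as above, omitting empty blocks. Since $0\preceq\Omega_t\preceq\eta I$,
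$$M_t'=M_t-\Omega_t\preceq M_t,\qquad N_t'=N_t+\Omega_t-\Omega_T\preceq N_t+\eta I.$$
Also, $\varphi(N_t+\eta I)\preceq\varphi(N_t)+\eta I$ and $\varphi(M_t)\preceq I$. Thus (5) increases by at most $\eta$ when $D$ is replaced by $D'$. Since $\|D_t'\|^2\le\|D_t\|^2+\eta$, the matrix $Y'$ is $(\sigma',b+1)$-regular.

Each row of $D'$ has squared norm above $\eta$. The size of $Y'$ is therefore at most
$$\operatorname{tr}(M_T')/\eta\le\operatorname{tr}(Y-I)/\eta.$$
Finally, $M_T\preceq M_T'+\eta I$. So $Y$ has no more eigenvalues above $\Lambda$ than $Y'$ has above $\Lambda-\eta\ge\Lambda/2$. Their number is at most $(2/\Lambda)^p\operatorname{tr}(Y')^p$, and Lemma 5 completes the proof. $\blacksquare$

**Lemma 7 (The record of one sensor).** *Suppose $\chi\ge c$. Let $i\notin\mathcal A$ and $t\le T$. Let $Y$ be the covariance of $(y_{i,1},\dots,y_{i,t})$ given $y_{1:t}(\mathcal A)$, with one block for each time. Then $Y\succeq I$, the matrix $Y$ is $(\sqrt{1-c},1/c)$-regular, and*
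$$c\,\lambda_\Theta^-\lambda_\Sigma^-\operatorname{tr}(Y-I)\le\Delta(i\mid\mathcal A).\tag{6}$$

*Proof.* The noise of sensor $i$ is independent of the states and of $y_{1:t}(\mathcal A)$, so $Y\succeq I$. Fix $s\le t$, and write
$$\Sigma=\Sigma_{s|s}(\mathcal A),\qquad\Sigma'=\Sigma_{s|s}(\mathcal A\cup\{i\}),\qquad\bar C=\bar C_{i,s}.$$
Conditioning reduces covariance, so $\Sigma'\succeq\Sigma_{s|s}(\mathcal V)\succeq c\,\Sigma_{s|s}(\emptyset)\succeq c\,\Sigma$.

*a) Diagonal blocks:* Adding only $y_{i,s}$ gives no more information than adding $y_{i,1},\dots,y_{i,s}$. Hence $\Sigma^{-1}+\bar C^\top\bar C\preceq\Sigma'^{-1}\preceq c^{-1}\Sigma^{-1}$. Since $\operatorname{Cov}(x_s\mid y_{1:t}(\mathcal A))\preceq\Sigma$, it follows that
$$Y_{ss}\preceq I+\bar C\Sigma\bar C^\top\preceq c^{-1}I.\tag{7}$$

*b) Past and future:* The measurements of $\mathcal A$ at times $s+1,\dots,t$ equal a linear function of $x_s$ plus a nondegenerate noise. This noise is independent of $x_s$ and of all measurements up to time $s$. Conditioning on them therefore adds the same matrix $J\succeq0$ to $\Sigma^{-1}$ and to $\Sigma'^{-1}$. We have
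$$(\Sigma'^{-1}+J)^{-1}\succeq c\,(\Sigma^{-1}+J)^{-1}.$$
By Lemma 1(2), $\operatorname{corr}(x_s,y_{i,1:s})\le\sqrt{1-c}$ conditionally on $y_{1:t}(\mathcal A)$.

Given $x_s$, the measurements up to time $s$ are independent of the later ones. This remains true after conditioning on a part of each group. Thus $y_{i,1:s}$ and $y_{i,s+1:t}$ are independent given $x_s$ and $y_{1:t}(\mathcal A)$. Lemma 1(3) now gives regularity.

*c) The trace:* By Lemma 1(1) and (7),
$$\Sigma-\Sigma'\succeq\Sigma\bar C^\top(I+\bar C\Sigma\bar C^\top)^{-1}\bar C\Sigma\succeq c\,\Sigma\bar C^\top\bar C\Sigma.$$
Using $\Theta_s\succeq\lambda_\Theta^-I$ and $\Sigma^2\succeq\lambda_\Sigma^-\Sigma$, we get
$$\Delta_s(i\mid\mathcal A)\ge c\,\lambda_\Theta^-\lambda_\Sigma^-\operatorname{tr}(\bar C\Sigma\bar C^\top)\ge c\,\lambda_\Theta^-\lambda_\Sigma^-\operatorname{tr}(Y_{ss}-I).$$
Summing over $s\le t$ proves (6). $\blacksquare$

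*Proof of Theorem 1.* Put $p=1/\beta$. Then $\sqrt{1-c}<\sin\frac\pi{2p}$, so Lemma 6 applies to the matrices of Lemma 7.

Fix disjoint sets $\mathcal A,\mathcal O$ and a time $t$, and condition on $y_{1:t}(\mathcal A)$. For $i\in\mathcal O$, let $Y_i$ be the covariance of $y_{i,1:t}$, and let $X_i=\operatorname{Cov}(x_t,y_{i,1:t})$. Given $\Lambda\ge2$, let $r_i$ count the eigenvalues of $Y_i$ above $\Lambda$. Let the orthonormal columns of $Z_i$ span the remaining eigenspaces, so that $Z_iZ_i^\top\preceq\Lambda Y_i^{-1}$.

We reveal the measurements of $\mathcal O$ in two stages. First we reveal $Z_i^\top y_{i,1:t}$ for all $i\in\mathcal O$. The sensor noises are independent, so the joint covariance of these vectors is at least $I$. By Lemma 1(1), the weighted error at time $t$ decreases by at most
$$\sum_{i\in\mathcal O}\operatorname{tr}(\Theta_tX_iZ_iZ_i^\top X_i^\top)\le\Lambda\sum_{i\in\mathcal O}\Delta_t(i\mid\mathcal A).$$
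Then we reveal the remaining $\sum_ir_i$ scalar measurements. The covariance of $x_t$ decreases by a positive semidefinite matrix of rank at most $\sum_ir_i$ and norm at most $\lambda_\Sigma^+$. Therefore,
$$\Delta_t(\mathcal O\mid\mathcal A)\le\Lambda\sum_{i\in\mathcal O}\Delta_t(i\mid\mathcal A)+\lambda_\Theta^+\lambda_\Sigma^+\sum_{i\in\mathcal O}r_i.\tag{8}$$

By Lemma 6(a), a single choice of $\Lambda\lesssim T^\beta$ makes every $r_i$ zero. Summing (8) over $t$ and applying Lemma 3 gives the first term in (3).

If $\kappa<\infty$, then Lemma 6(b) and (6) give
$$\lambda_\Theta^+\lambda_\Sigma^+r_i\lesssim\kappa\Lambda^{-p}\Delta(i\mid\mathcal A).$$
Summing (8) over $t$ yields
$$\Delta(\mathcal O\mid\mathcal A)\lesssim(\Lambda+\kappa T\Lambda^{-p})\sum_{i\in\mathcal O}\Delta(i\mid\mathcal A).$$
Take $\Lambda=2(\kappa T)^{1/(1+p)}$. Since $1/(1+p)=\beta/(1+\beta)$, Lemma 3 gives the second term. $\blacksquare$

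Under the hypothesis of Remark 2, steps a) and b) of Lemma 7 apply with $\mathcal A=\emptyset$. Conditioning on other sensors only decreases $Y_i$. Hence $\|Y_i\|\lesssim T^\beta$ still holds, which is all that the first term uses.

## Appendix C: Proof of Theorem 2

We first construct a disturbance whose state is hard to estimate from its past, but which masks slow signals. We then use it to build the instances for Theorems 2 and 3.

**Lemma 8 (A long-memory disturbance).** *Fix rationals $\beta\in(0,1)$ and $\delta\in(0,\frac12]$, and fix $\vartheta\in(\frac{\pi\beta}2,\frac\pi2)$. For every integer $L\ge1$, there is a stationary Gaussian system*
$$\xi_{t+1}=A_0\xi_t+w_t,\qquad z_t=C_0\xi_t,$$
*with scalar output, invertible $A_0$, and $q\lesssim\log(2L)$ states. Its matrices are rational and computable in time polynomial in $L$. It satisfies:*

*(a) $(1-\delta)I\preceq\operatorname{Cov}(\xi_t)\preceq I$ and $\|z_t\|\le1$.*

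*(b) $\operatorname{corr}(\xi_t,z_{1:t-1})\le\sin\vartheta$.*

*(c) For every interval $J$ of at most $L$ times, and every finitely supported real sequence $(b_s)$,*
$$\Big(\sum_{s\in J}b_s\Big)^2\lesssim L^{1-\beta}\Big\|\sum_sb_sz_s\Big\|^2.$$

*Proof.* We approximate a fractional power by a rational function, using the standard quadrature of its Stieltjes integral, and then realize that function.

*a) The rational function:* Put $r=\beta/2$. For complex $s$ with $\operatorname{Re}s\ge0$ and $1/L\le|s|\le3$,
$$\int_0^\infty\frac{\lambda^{-r}}{\lambda+s}\,d\lambda=\frac\pi{\sin\pi r}\,s^{-r},\qquad|\lambda+s|\ge\max\{\lambda,|s|\}.$$
For a small rational $\tau>0$, let $\lambda_j=(\tau/L)(1+\tau)^{j-1}$. Let $q$ be the least integer with $\lambda_{q+1}\ge3/\tau$.

The integrals below $\lambda_1$ and above $\lambda_{q+1}$ have moduli at most $\frac{\tau^{1-r}}{1-r}|s|^{-r}$ and $\frac{\tau^r}r|s|^{-r}$. On $[\lambda_j,\lambda_{j+1}]$, replacing $1/(\lambda+s)$ by $1/(\lambda_j+s)$ has relative error at most $\tau$. The integral of the modulus of the integrand is at most $(\frac1r+\frac1{1-r})|s|^{-r}$.

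Let $d_j$ be a rational approximation of $\int_{\lambda_j}^{\lambda_{j+1}}\lambda^{-r}d\lambda$, with relative error at most $\tau$. The preceding estimates give
$$\sum_{j=1}^q\frac{d_j}{\lambda_j+s}=\frac\pi{\sin\pi r}\,s^{-r}\,(1+o(1))\qquad(\tau\to0),$$
uniformly in $s$ and $L$.

Substitute $s=1+1/L-\zeta$, where $\zeta=e^{\mathrm i\omega}$ and $|\omega|\le\pi$. The sum becomes
$$\phi(\zeta)=\sum_{j=1}^q\frac{d_jp_j}{1-p_j\zeta},\qquad p_j=\frac1{1+1/L+\lambda_j}\in(0,1).$$
We have $|\arg s^{-r}|\le\pi\beta/4<\vartheta/2$. So we can fix $\tau$, independently of $L$, such that
$$|\arg\phi|\le\vartheta/2,\qquad(1/L+|\omega|)^{-\beta}\lesssim|\phi|^2\lesssim(1/L+|\omega|)^{-\beta}.\tag{9}$$
Then $q\lesssim\log(2L)$. Since $\beta<1$, multiplying all $d_j$ by a fixed positive rational makes the mean of $|\phi|^2$ on the circle at most 1.

*b) The realization:* Let $(n_t)_{t\in\mathbb Z}$ be independent standard Gaussians, and define
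$$\xi_t^j=\sum_{l\ge0}p_j^l\,n_{t+l},\qquad z_t=\sum_jd_jp_j\xi_t^j.$$
Then $\|z_t\|\le1$. The covariance $\Xi$ of $\xi_t$ has entries $1/(1-p_ip_j)$, and is positive definite because the $p_j$ are distinct.

With $D=\operatorname{diag}(p_j)$, we have $\xi_t=D\xi_{t+1}+\mathbf 1n_t$. The process is thus Markov in reverse time, and hence also in forward time. Its forward transition matrix is $A_0=\Xi D\Xi^{-1}$, and its process noise covariance is $\Xi-A_0\Xi A_0^\top$.

A rational change of coordinates now gives (a). To obtain it, compute a rational $LDL^\top$ factorization of $\Xi$, and approximate the square roots of the diagonal entries. All these steps take polynomial time.

*c) Proof of (b):* Identify $n_{t+l}$ with $\zeta^l$ in $L^2$ of the circle. Linear functions of $\xi_t$ then contain only nonnegative frequencies. A linear function of $z_{1:t-1}$ has the form $a\phi$, where $a$ is a polynomial in $\zeta^{-1}$ without constant term.

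The function $a\bar\phi$ contains only negative frequencies. So the projection of $a\phi$ on the span of $\xi_t$ has norm at most $\|a(\phi-\cos\vartheta\,\bar\phi)\|$. By (9),
$$\frac{|\phi-\cos\vartheta\,\bar\phi|^2}{|\phi|^2}=1-2\cos\vartheta\cos(2\arg\phi)+\cos^2\vartheta\le\sin^2\vartheta.$$
This proves (b).

*d) Proof of (c):* Let $a(\zeta)=\sum_sb_s\zeta^s$ and $h_J(\zeta)=\sum_{s\in J}\zeta^s$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\Big(\sum_{s\in J}b_s\Big)^2\le\|a\phi\|^2\,\|h_J/\phi\|^2.$$
The first factor equals $\|\sum_sb_sz_s\|^2$. By (9) and $\beta<1$, the second satisfies
$$\|h_J/\phi\|^2\lesssim\int_0^\pi\min\{L^2,\omega^{-2}\}\,(1/L+\omega)^\beta\,d\omega\lesssim L^{1-\beta}.\qquad\blacksquare$$

Given vectors $a_1,\dots,a_N$ and $\mu>0$, call a set $\mathcal S$ *$\mu$-separated* if
$$\Big\|\sum_{i\in\mathcal S}\gamma_ia_i\Big\|^2\ge\mu\Big(\sum_{i\in\mathcal S}\gamma_i\Big)^2\qquad\text{for all real }\gamma_i.$$

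**Lemma 9 (From cancellation to control).** *Fix a family from Definition 2, with exponent $E$, and fix $\varepsilon>0$. Let $a_1,\dots,a_N\in\mathbb Q^m$ satisfy $\sum_i\|a_i\|^2\le1$. Let $T\ge2$ be such that $T/\log T$ exceeds a sufficiently large constant times $m$.*

*In time polynomial in $T$ and the input length, one can construct an instance in the family, with horizon $T$, sensors $1,\dots,N$, and $\chi>c$, and a number $F>0$, such that:*

*(a) If $\mathcal S\ne\emptyset$ and $\sum_{i\in\mathcal S}a_i=0$, then $f(\mathcal S)\ge F$.*

*(b) If $\mathcal S$ is $\mu$-separated, then $f(\mathcal S)\lesssim(\mu^{-1}+mN\log T)\,T^{-E+\varepsilon/2}\,F$.*

*Proof.* We treat $\mathcal F_\nu$ and $\mathcal F_{\rm one}$ together, and derive $\mathcal F_{\rm sum}$ at the end.

*a) Parameters:* Choose a rational $\beta\in(0,\alpha)$. For $\mathcal F_\nu$, also choose a rational $\nu'\in[0,\nu]$, and set
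$$\lambda=\min\Big\{1,\frac{1+\nu'}{1+\beta}\Big\},\qquad L=\ell=\lfloor T^\lambda\rfloor,\qquad d=2T,\qquad h=\lfloor T^{\nu'}\rfloor.$$
For $\mathcal F_{\rm one}$, set $\lambda=1$, $L=T$, and $\ell=d=h=1$.

Take $\beta$ and $\nu'$ close enough to $\alpha$ and $\nu$ that $\lambda\beta\ge E-\varepsilon/2$. Fix $\vartheta\in(\frac{\pi\beta}2,\frac{\pi\alpha}2)$. Since $\cos^2\vartheta>c$, we can fix a rational $\delta\in(0,\frac12]$ with
$$(1-\delta)\big[1-(\sin\vartheta+3\delta)^2\big]>c.\tag{10}$$
Finally, choose a rational $\delta_0$ with $\delta/2\le\delta_0\sqrt{NL\ell}\le\delta$.

*b) System and sensors:* The state consists of a signal $\theta_t\in\mathbb R^d$ and $m$ copies of the system in Lemma 8, all independent. Let $\mathbf z_t\in\mathbb R^m$ collect the outputs of the copies.

The signal starts from $\mathcal N(0,I)$ and has no process noise. Its uncontrolled dynamics is the cyclic shift $\theta_{t+1}^j=\theta_t^{j+1}$. Write $A$ for the resulting block diagonal transition matrix. The sensors are
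$$y_{i,t}=\delta_0(\theta_t^1+\dots+\theta_t^\ell)+\delta\,a_i^\top\mathbf z_t+v_{i,t},\qquad V_{i,t}=1.$$
Each initial coordinate $\theta_1^j$ appears in the measurements during an interval $J_j$ of at most $L$ times, possibly empty. Each time $t\le T$ belongs to exactly $\ell$ of these intervals.

*c) Control weights:* For $\mathcal F_\nu$, let $\Theta=\operatorname{diag}(hI_d,I_{mq})$, and set
$$B=A,\qquad R=2\Theta,\qquad Q_T=2A^{-\top}\Theta A^{-1},\qquad Q_t=Q_T-\Theta\quad(t<T).$$
Stationarity and Lemma 8(a) give $\|A_0\|^2\le1/(1-\delta)\le2$. Hence $A^\top\Theta A\preceq2\Theta$, and so $Q_t\succeq0$. Backward induction in (2) gives $S_t=Q_T$ and $\Theta_t=P_t=\Theta$. Thus $\kappa=h\le T^\nu$.

For $\mathcal F_{\rm one}$, set $B=e_1$, $R=2$, $Q_T=2e_1e_1^\top$, and $Q_t=e_1e_1^\top$ for $t<T$. The same induction gives $\Theta_t=P_t=e_1e_1^\top$.

In both cases, $\theta_t$ is a permutation of $\theta_1$ when $u=0$. Therefore (1) becomes
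$$f(\mathcal S)=h\sum_{t=1}^T\sum_{j=1}^d\big\|\mathbb E[\theta_1^j\mid y_{1:t}(\mathcal S)]\big\|^2+f_0(\mathcal S).\tag{11}$$
Here $f_0$ is the contribution of the disturbance states. It satisfies $0\le f_0\le Tmq$ for $\mathcal F_\nu$, and $f_0=0$ for $\mathcal F_{\rm one}$.

*d) Covariance ratio:* Consider any linear function of the measurements up to time $t$,
$$G=\sum_i\sum_{s\le t}b_{i,s}y_{i,s}=G_\theta+G_z+G_v.$$
The three terms are its signal, disturbance, and noise parts. They are independent, and $\|G_v\|^2=\sum b_{i,s}^2$. With $b_{i,s}=0$ for $s>t$, the Cauchy–Schwarz inequality gives
$$\|G_\theta\|^2=\delta_0^2\sum_j\Big(\sum_{s\in J_j}\sum_ib_{i,s}\Big)^2\le\delta_0^2NL\ell\,\|G_v\|^2\le\delta^2\|G_v\|^2.\tag{12}$$

Split $G_z=G^-+G^0$, where $G^0$ contains the terms with $s=t$. Then
$$\|G^0\|\le\delta\Big\|\sum_ib_{i,t}a_i\Big\|\le\delta\|G\|,\qquad\text{and so}\qquad\|G^-\|\le(1+\delta)\|G\|.$$
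By Lemma 8(b) and the independence of the copies, the projection of $G^-$ on the span of $x_t$ has norm at most $\sin\vartheta\,\|G^-\|$. The projection of $G_v$ is zero. Adding the bounds for $G_\theta$, $G^0$, and $G^-$, we obtain
$$\operatorname{corr}(x_t,y_{1:t}(\mathcal V))\le\sin\vartheta+3\delta.$$
Since $(1-\delta)I\preceq\Sigma_{t|t}(\emptyset)\preceq I$, Lemma 1(2) and (10) give $\Sigma_{t|t}(\mathcal V)\succ cI$. Hence $\chi>c$.

*e) Proof of (a):* Let $J=J_j\cap[1,t]$ be nonempty, and take $G=\sum_{i\in\mathcal S}\sum_{s\in J}y_{i,s}$. The disturbances cancel, so (12) gives $\|G\|^2\le2|\mathcal S||J|$. Also, $\operatorname{Cov}(\theta_1^j,G)=\delta_0|\mathcal S||J|$.

By Lemma 1(1), the term $(t,j)$ of the double sum in (11) is at least $\delta_0^2|J|/2$. Since $\sum_j|J_j\cap[1,t]|=\ell t$, we conclude that
$$f(\mathcal S)\ge F\triangleq h\,\delta_0^2\,\ell\,T^2/4.$$

*f) Proof of (b):* Let $G$ be as in step d), using only sensors in $\mathcal S$. Put $\gamma_i=\sum_{s\in J_j}b_{i,s}$. By separation,
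$$\operatorname{Cov}(\theta_1^j,G)^2=\delta_0^2\Big(\sum_i\gamma_i\Big)^2\le\frac{\delta_0^2}\mu\sum_{l=1}^m\Big(\sum_{s\in J_j}\sum_ib_{i,s}(a_i)_l\Big)^2.$$
Apply Lemma 8(c) to the $l$-th copy, with coefficients $\sum_ib_{i,s}(a_i)_l$, and sum over $l$. The copies are independent and $\delta$ is fixed, so
$$\operatorname{Cov}(\theta_1^j,G)^2\lesssim\frac{\delta_0^2L^{1-\beta}}\mu\|G_z\|^2\le\frac{\delta_0^2L^{1-\beta}}\mu\|G\|^2.$$
By Lemma 1(1), each term of the double sum in (11) is $\lesssim\delta_0^2L^{1-\beta}/\mu$. Since $dL\le2T\ell$, the signal contributes $\lesssim\mu^{-1}L^{-\beta}F\lesssim\mu^{-1}T^{-\lambda\beta}F$.

For $\mathcal F_\nu$, we use $\delta_0^2\ell\ge\delta^2/(4NL)$ and $\lambda(1+\beta)\le1+\nu'$ to get
$$\frac{f_0(\mathcal S)}F\lesssim\frac{mqNL}{hT}\lesssim mN\log T\cdot T^{-\lambda\beta}.$$
As $\lambda\beta\ge E-\varepsilon/2$, this proves (b). This step did not use the values of the $V_{i,t}$.

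*g) The family $\mathcal F_{\rm sum}$:* Start from the instance for $\mathcal F_{\rm one}$. It has $1+mq\le T$ states, by the hypothesis on $T$. Add constant, independent, unobserved states of unit variance and zero cost, until there are exactly $T$.

Now change coordinates at time $t$ by a permutation that sends $e_1$ to $e_t$, for $t=1,\dots,T$. The function $f$ and the inequality $\chi>c$ are preserved. The weights become $\Theta_t=e_te_t^\top$, and so they sum to $I$. $\blacksquare$

*Proof of Theorem 2.* Apply Lemma 9 with $m=2$ and
$$a_1=e_1/2,\qquad a_2=-e_1/2,\qquad a_3=e_2/2.$$
Then $f(\{1,2\})\ge F$, while $\{1,3\}$ and $\{2,3\}$ are $\frac18$-separated. By symmetry, the three singletons have the same value.

Decrease the noise variance of sensor 3 by a small amount, the same at all times, keeping $\chi>c$. This sensor is correlated with the weighted signal, so $f(\{3\})$ increases strictly, by Lemma 1(1). The values of the sets without sensor 3 do not change, and the bound of step f) still holds.

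The greedy algorithm therefore selects sensor 3 first, and
$$f(\widehat{\mathcal S})\lesssim\log T\cdot T^{-E+\varepsilon/2}f^\star.$$
The theorem follows for large $T$. $\blacksquare$

For $\mathcal F_{\rm one}$, this instance has $1+2q$ states, $g(\emptyset)=T+1$, and $f^\star\ge F\ge\delta^2T/48$. This justifies the comments after Theorem 2.

## Appendix D: Proof of Theorem 3

*Proof of Theorem 3.* Take an instance of the problem in Lemma 4, and set
$$a_i=\frac1{mN}\Big(\mathbf 1_{U_i}-\frac1k\mathbf 1\Big)\in\mathbb Q^m.$$
Every entry has modulus at most $1/(mN)$, so $\sum_i\|a_i\|^2\le1$.

If $k$ of the sets form a partition, their vectors sum to zero. If the sets indexed by $\mathcal S$ miss an element $l$, then the $l$-th coordinate of $\sum_{i\in\mathcal S}\gamma_ia_i$ equals $-\sum_{i\in\mathcal S}\gamma_i/(kmN)$. Hence every $\mathcal S$ that is not a cover is $\mu$-separated, with
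$$\mu^{-1}=(kmN)^2\le(mN)^4.$$

Apply Lemma 9 with $T=(2mN)^K$, where $K$ is a large fixed integer, and take $k$ as the sensor budget. The construction takes polynomial time. We have $mN\le T^{1/K}$ and $T\ge2^K$. So, for $K$ large enough, the hypothesis on $T$ holds, and Lemma 9(b) gives
$$f(\mathcal S)<b\,T^{-E+\varepsilon}F\qquad\text{whenever }\mathcal S\text{ is not a cover}.\tag{13}$$

Suppose an algorithm as in the theorem exists, and run it on this instance. If some $k$ sets form a partition, then $f^\star\ge F$ by Lemma 9(a). By (13), the output must then be a cover. In the other case of Lemma 4, the output cannot be a cover, since it has at most $\rho k$ elements. Checking whether the output is a cover thus distinguishes the two cases in polynomial time, and P = NP. $\blacksquare$
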